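# An Asymptotically Distribution-Free Kolmogorov–Smirnov Rank Test for Independent Component Models with Smooth Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallin, Meintanis and Nordhausen test the independent component model by integrating a characteristic-function contrast of the estimated components, or of their ranks. They also define, and set aside, the suprema of these contrasts over all frequencies. We determine how the suprema behave. Without ranks the statistic degenerates: for absolutely continuous data and any estimator, it equals an explicit constant times $\sqrt n$, up to $O(n^{-1/2})$. With Wilcoxon scores, its null distribution is asymptotically the one generated by independent uniform permutations, and its restriction to Fourier frequencies has a Gumbel limit. This requires sources with smooth positive densities and finite moments of all orders, and a root-$n$ consistent estimator solving smooth nondegenerate moment equations. FOBI, JADE and symmetric FastICA qualify under explicit conditions, with no sample splitting or discretization. The resulting test is consistent against every absolutely continuous alternative, whatever the estimator.

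*Keywords:* Characteristic function; independent component model; maximum periodogram; residual ranks.

## 1 Introduction

### 1.1 Supremum tests for the independent component model

Let $X$ be an absolutely continuous random vector of fixed dimension $p\ge2$. It follows the *independent component model* (ICM) if
$$X=\mu+\Omega Z,\tag{1}$$
where $\Omega$ is nonsingular and the components of $Z$, called sources, are mutually independent. Write $\mathcal H_0$ for the hypothesis that such a representation exists.

Hallin, Meintanis and Nordhausen (2024), henceforth HMN, test $\mathcal H_0$ by comparing the joint empirical characteristic function (CF) of the estimated sources with the product of the marginal ones. They do so either directly or after passing to ranks, and they use weighted $L^2$ norms. They mention the supremum norms too, but discard them, in part because empirical CFs converge only on compact sets. What do these Kolmogorov–Smirnov statistics do when the supremum really is taken over all of $\mathbb R^p$?

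The two versions behave very differently.

1. Without ranks, the supremum is essentially constant, under the null and under alternatives alike (Proposition 3.1).
2. With Wilcoxon scores, it is asymptotically distribution-free for smooth sources with all moments and regular estimators (Theorem 4.1). One table of critical values then serves all such sources and estimators.
3. The rank test is consistent against every absolutely continuous alternative, even if the estimator does not converge (Corollary 5.2).

The second result provides, in the limit, the distribution-freeness that HMN claim for their rank statistics in finite samples. Their claim rests on the residual ranks being uniformly distributed, which cannot hold exactly. After whitening, two residual components have zero sample covariance, so by Chebyshev's sum inequality they are never ranked identically. Table 1 of HMN indeed reports sizes as large as 0.187 at nominal level 0.05.

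Among other tests of the ICM, that of Matteson and Tsay (2017) is calibrated by resampling and re-estimation. Schkoda and Drton (2025) test constraints on low-order cumulants. Liu, Wang and Lopes (2026) obtain a normal limit for a fourth-moment constraint in a high-dimensional submodel. We know of no published statistic for $\mathcal H_0$ shown to combine consistency against all alternatives with a nuisance-free asymptotic null law.

Several ingredients are classical. CF tests of independence for observed variables were studied by Csörgő (1985) and, with ranks, by Feuerverger (1993). Zhang (2019) maximizes over Walsh coefficients of the ranks. The failure of uniform convergence of empirical CFs is discussed by Feuerverger and Mureika (1977) and Csörgő and Totik (1983); Proposition 3.1 adds the exact constant and allows arbitrary estimators. Maxima of periodograms go back to Fisher (1929); see Davis and Mikosch (1999) and Cerovecki, Characiejus and Hörmann (2020). That maximal deviations can be insensitive to root-$n$ estimation is known from Bickel and Rosenblatt (1973).

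The usual proof of such insensitivity shows that the estimated process is close to the true one. Here an error of order $n^{-1/2}$ in $\Omega$ moves a typical rank by about $\sqrt n$ places, which scrambles the phases at the relevant frequencies. We therefore compare distributions. The residuals are treated as a true source sample conditioned to satisfy the estimating equations, and we show that the supremum is insensitive to this conditioning.

### 1.2 The test statistics

Given independent copies $X_1,\dots,X_n$ of $X$, let $\hat Z_j=\hat\Omega^{-1}(X_j-\hat\mu)$ be the residuals, with $\hat\Omega$ nonsingular. The first statistic of HMN is
$$S_n=\sqrt n\sup_{t\in\mathbb R^p}\Big|\frac1n\sum_{j}e^{it^\top\hat Z_j}-\prod_{\ell=1}^p\frac1n\sum_je^{it_\ell\hat Z_{j\ell}}\Big|.$$

For a sample $z=(z_1,\dots,z_n)$, let $R_j\in\{1,\dots,n\}^p$ be the vector of componentwise ranks of $z_j$, with ties broken arbitrarily. Put $\kappa(\theta)=n^{-1}\sum_{r=1}^ne^{i\theta r}$ for real $\theta$, and $\kappa(\theta)=\prod_\ell\kappa(\theta_\ell)$ for vectors. Define
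$$F(\theta;z)=n^{-1/2}\sum_{j=1}^ne^{i\theta^\top R_j}-\sqrt n\,\kappa(\theta),\qquad \|F\|_\Theta=\sup_{\theta\in\Theta}|F(\theta)|.$$
The normalized rank contrast of HMN with Wilcoxon scores is $F(t/(n+1);\hat Z)$.

For a window $B=B_n\le n$, let $\mathcal T_B=[-\pi B/n,\pi B/n]^p$ and $\mathcal L_B=\mathcal T_B\cap(2\pi/n)\mathbb Z^p$. We study
$$\tilde S_n=\|F(\cdot;\hat Z)\|_{\mathcal T_B},\qquad \tilde S_n^{\rm F}=\|F(\cdot;\hat Z)\|_{\mathcal L_B}.$$
When $B=n$, periodicity makes $\tilde S_n$ the unrestricted supremum of HMN, and $\tilde S_n^{\rm F}$ is computed by one $p$-dimensional fast Fourier transform. Smaller windows reduce the cost. Throughout,
$$n^\nu\le B\le n\quad\text{for some fixed }\nu>0.\tag{2}$$
Barring ties, both rank statistics are unchanged by permutations and sign changes of the components. They are therefore affine-invariant whenever the estimator is affine-equivariant.

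### 1.3 Outline of the paper

Section 2 states the assumptions on sources and estimators. Section 3 treats $S_n$. Section 4 derives the null distribution of the rank statistics, Section 5 proves consistency, and Section 6 concludes. The appendices contain the technical proofs.

## 2 Estimation of $\mu$ and $\Omega$

The following two assumptions are used only for the null distribution.

**Assumption 1.** Model (1) holds. Each source has mean zero, variance one, finite moments of all orders, and a positive density $f_\ell$. Moreover, $\log f_\ell$ has three continuous derivatives of at most polynomial growth.

Logistic laws and finite Gaussian mixtures are examples. For $\vartheta=(b,A)\in\mathbb R^p\times\mathbb R^{p\times p}=\mathbb R^d$, put
$$W_j(\vartheta)=(I+A)^{-1}(Z_j-b).$$
After matching the order and signs of the components, write $\hat Z_j=W_j(\hat\vartheta)$.

**Assumption 2.** We have $\hat\vartheta=O_P(n^{-1/2})$ and, with probability tending to one,
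$$\Psi\Big(\frac1n\sum_jh(\hat Z_j)\Big)=e_n.\tag{3}$$
Here $e_n\in\mathbb R^d$ is deterministic, $\Psi$ is $C^2$, and the vector function $h$ is $C^2$ with derivatives of at most polynomial growth. The Jacobian $J$ of $\vartheta\mapsto\Psi(Eh(W_1(\vartheta)))$ at $0$ is nonsingular.

FOBI, JADE and symmetric FastICA fix the sample mean and covariance of the residuals. They then add one equation for each pair $\ell<m$, shown below. Bars denote averages over the residuals, $k_{\ell mrs}$ are their fourth cumulants, and $\beta_\ell$ is the excess kurtosis of source $\ell$.

| Method | Equation | Factor |
|---|---|---|
| FOBI | $\overline{(z^\top z)z_\ell z_m}=0$ | $\beta_\ell-\beta_m$ |
| JADE | $\sum_{r,s}k_{\ell mrs}(k_{\ell\ell rs}-k_{mmrs})=0$ | $\beta_\ell^2+\beta_m^2$ |
| FastICA | $\sigma_\ell\overline{G'(z_\ell)z_m}=\sigma_m\overline{G'(z_m)z_\ell}$ | $\tau_\ell+\tau_m$ |

For FastICA, $G$ is the pow3 or tanh contrast. We require $EG(Z_\ell)\ne0$, denote its sign by $\sigma_\ell$, and put $\tau_\ell=\sigma_\ell E[Z_\ell G'(Z_\ell)-G''(Z_\ell)]$.

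The mean and covariance equations force any $(b,A)$ in the kernel of $J$ to have $b=0$ and $A$ skew-symmetric. In such a direction, the derivative of the $(\ell,m)$ equation is $\pm A_{\ell m}$ times the listed factor. Hence $J$ is nonsingular when no factor vanishes.

By the root-$n$ consistency results of Miettinen et al. (2015), Assumption 2 thus holds for FOBI when the kurtoses are distinct, and for JADE when at most one $\beta_\ell$ is zero. It holds for FastICA when that estimator is consistent and no factor vanishes, since a Taylor expansion of (3) then gives the rate.

## 3 The statistic without ranks

Define
$$c_p=\max_{0\le a\le\pi/2}\big|e^{i(p-1)a}-\cos^{p-1}a\big|.$$
Thus $c_2=1$, $c_3=2/\sqrt3$, and $c_p\to2$ as $p\to\infty$.

**Proposition 3.1.** *Let $X$ be absolutely continuous. Almost surely, for all $n$, all $\hat\mu$ and all nonsingular $\hat\Omega$,*
$$c_p\sqrt n-2p^2(p+1)/\sqrt n\le S_n\le c_p\sqrt n.$$

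**Proof.** For the upper bound we show that random variables $U_1,\dots,U_p$ of modulus one satisfy $|E\prod U_\ell-\prod EU_\ell|\le c_p$. After rotating each variable, assume $EU_\ell=\cos a_\ell$ with $a_\ell\in[0,\pi/2]$. Put $Y=\prod_{\ell\ge2}U_\ell$ and $m=\prod_{\ell\ge2}\cos a_\ell$. Then
$$\Big|E\prod U_\ell-\prod EU_\ell\Big|^2=|EU_1(Y-m)|^2\le1+m^2-2m\operatorname{Re}EY.\tag{4}$$

In the real Hilbert space $L^2$, multiplication by $U_\ell$ turns any function of modulus one through the angle $a_\ell$. So the angle between $1$ and $Y$ equals $(p-1)a$ for some $a$ not exceeding the average of $a_2,\dots,a_p$. Concavity of $\log\cos$ gives $0\le m\le\cos^{p-1}a$. The right side of (4) is convex in $m$ and at most $c_p^2$ at both endpoints, which proves the bound.

Equality holds when $U_2=\dots=U_p=e^{\pm ia}$, with a fair common sign and the maximizing $a$, and $U_1=|Y-m|/(Y-m)$.

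For the lower bound, take $p$ linearly independent vectors $q\in\mathbb Q^n$. The $p$ sums $\sum_jq_jX_j$ have a joint density, so they almost surely span $\mathbb R^p$. There are countably many choices of the vectors $q$. Hence, almost surely, for every $u\ne0$ at least $n-p+1$ of the numbers $u^\top X_j$ are linearly independent over $\mathbb Q$.

Apply this to the rows $u_\ell$ of $\hat\Omega^{-1}$, noting that $\hat\mu$ does not affect $S_n$. By Kronecker's theorem, the numbers $e^{it_\ell u_\ell^\top X_j}$ can be made arbitrarily close to prescribed points of the unit circle, except for at most $p(p-1)$ indices $j$. Prescribe the extremal configuration with sign $(-1)^j$. In the limit, the empirical law is within total variation distance $p^2/n$ of the extremal law. Each of the $p+1$ expectations in the contrast is then within $2p^2/n$ of its extremal value. $\square$

The same proof applies to rank scores that are linearly independent over $\mathbb Q$, such as $e^{r/(n+1)}$. Wilcoxon scores escape because they form an arithmetic progression.

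## 4 Critical values and distribution-freeness

### 4.1 Permutational critical values

From now on, $Z$ also denotes the sample of true sources. Its ranks are $p$ independent uniform permutations, so the law of $F(\cdot;Z)$ depends only on $n$ and $p$. We call it the permutational law.

**Theorem 4.1.** *Let Assumptions 1 and 2 and condition (2) hold, and let $\Theta$ be $\mathcal T_B$ or $\mathcal L_B$. Then*
$$\sup_x\Big|P\big(\|F(\cdot;\hat Z)\|_\Theta\le x\big)-P\big(\|F(\cdot;Z)\|_\Theta\le x\big)\Big|\to0.$$
*The test that rejects above the permutational $(1-\alpha)$-quantile has limiting rejection probability $\alpha$. Furthermore, $\|F(\cdot;\hat Z)\|_\Theta^2/\log B\to p$ in probability, and*
$$P\big((\tilde S_n^{\rm F})^2-\log(B^p/2)\le x\big)\to\exp(-e^{-x}).$$

### 4.2 Two approximations

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. Constants denoted by $C$ may change from line to line.

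Let $f=\prod_\ell f_\ell$. The log-likelihood ratio of $W_1(\vartheta)$ with respect to $Z_1$ is
$$\lambda(\vartheta,z)=\log\{f(z+b+Az)\det(I+A)/f(z)\}.$$
The score $s=\nabla_\vartheta\lambda(0,\cdot)$ is centered, by integration by parts.

Take the Hoeffding decomposition of each entry of $h$ and $s$. The component indexed by a set of coordinates depends only on those coordinates and has mean zero in each of them. For every nonempty set, choose an orthonormal basis of the span of the corresponding components. Stack these bases into $v:\mathbb R^p\to\mathbb R^K$, which is $C^1$ with polynomially growing derivatives. Put
$$M_n(z)=n^{-1/2}\sum_jv(z_j).$$

Call a $[0,1]$-valued function $\Phi$ of the ranks *admissible* if changing $N$ of the rank vectors changes it by at most $Nn^{-1/3}$.

**Proposition 4.2.** *Let Assumptions 1 and 2 hold and let $\varepsilon>0$. There are functions $\omega_n\ge0$ on $\mathbb R^K$, supported in a fixed ball, with suprema and Lipschitz constants at most $n^C$, such that*
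$$\limsup_n\ \sup_{\Phi\text{ admissible}}\big|E\Phi(\hat Z)-E[\Phi(Z)\,\omega_n(M_n(Z))]\big|\le\varepsilon.$$

The proof is in Appendix A. The weight concentrates on samples that satisfy (3) to within $n^{-5}$. Ordinary asymptotic independence of the supremum and $M_n$ would therefore not suffice, and we need a local version.

Fix
$$c=10^{-4}\nu/p^3,\qquad\delta=c/(2K+8),\qquad\gamma=\delta/2,\qquad\zeta=n^{-\gamma/2}.$$
Call a coordinate $\theta_\ell$ *low* if its distance to $\pi\mathbb Z$ is less than $n^{c-1}$, and *high* otherwise. For high $\theta_\ell$, both $\kappa(\theta_\ell)$ and $\kappa(2\theta_\ell)$ are $O(n^{-c})$. Let $\Theta_0$ be the set of frequencies whose coordinates are all low.

Let the subscript $-\ell$ delete coordinate $\ell$. With independent standard normal variables $g_r$, $r\in\{1,\dots,n\}^p$, define
$$\mathbb G_\ell(\theta)=n^{-p/2}\sum_rg_r\,e^{i\theta_\ell r_\ell}\big(e^{i\theta_{-\ell}^\top r_{-\ell}}-\kappa(\theta_{-\ell})\big).$$
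Then $\mathbb G_\ell(-\theta)=\overline{\mathbb G_\ell(\theta)}$ and
$$E\,\mathbb G_\ell(\theta)\mathbb G_\ell(\theta')=\kappa(\theta_\ell+\theta'_\ell)\big\{\kappa(\theta_{-\ell}+\theta'_{-\ell})-\kappa(\theta_{-\ell})\kappa(\theta'_{-\ell})\big\}.\tag{5}$$

All our fields are trigonometric polynomials $T$ of degree at most $n$ in each variable. Write $\|T\|$ for the unrestricted supremum. Let $\theta$ range over an $(\epsilon/n)$-net of $\Theta$, and $\phi$ over an $\epsilon$-net of $[0,2\pi]$. Bernstein's derivative inequality gives
$$0\le\|T\|_\Theta-\max_{\theta,\phi}\operatorname{Re}\big(e^{i\phi}T(\theta)\big)\le C\epsilon\|T\|.\tag{6}$$
In particular, pointwise w.o.p. bounds on $T$ extend to $\|T\|$ up to a constant factor.

**Lemma 4.3.** *Let $\Theta=\Theta_n$ be a deterministic set on which $\theta_\ell$ is high.*

*(i) If $\Theta$ is covered by $N\le n^C$ cubes of side $1/n$, then $\|\mathbb G_\ell\|_\Theta^2\le\log N+o(\log n)$ with probability tending to one.*

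*(ii) $\sup_{x\ge1}P\big(\big|\|\mathbb G_\ell\|_\Theta-x\big|\le2\zeta\big)\to0$.*

**Proof.** By (5), $\|\mathbb G_\ell\|\le\log n$ w.o.p., and on $\Theta$ the variables $\operatorname{Re}(e^{i\phi}\mathbb G_\ell(\theta))$ have variance at most $\frac12+O(n^{-c})$. Part (i) follows from (6) with $\epsilon=1/\log n$ and a union bound.

For (ii), take $\epsilon=n^{-\gamma}$, which leaves a maximum of $D\le n^C$ centered Gaussian variables. Those with standard deviation below $1/\log n$ stay below $1/2$ w.o.p. By Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017), a maximum of $D$ centered Gaussian variables with standard deviations at least $\sigma$ has density at most $(\sqrt{2\log D}+2)/\sigma$. The probability in (ii) is therefore $O(\zeta\log^{3/2}n)$. $\square$

**Proposition 4.4.** *Let Assumptions 1 and 2 hold. Write $F=F(\cdot;Z)$, and let $\omega$ be either $\omega_n(M_n(Z))$ or $1$.*

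*(i) If $\theta_\ell$ is high on the deterministic set $\Theta=\Theta_n$, then*
$$\sup_{x\ge1}\big|E[\omega\mathbf 1\{\|F\|_\Theta\le x\}]-E\omega\cdot P(\|\mathbb G_\ell\|_\Theta\le x)\big|\to0.$$

*(ii) $E[\omega\mathbf 1\{\|F\|_{\Theta_0}>\sqrt{\log B}\}]\to0$.*

The proof is in Appendix C.

### 4.3 Proof of Theorem 4.1

Let $\varphi$ fall linearly from one to zero over an interval of length $\zeta$. Changing one rank vector moves $F$ by at most $2n^{-1/2}$, so $\varphi(\|F\|_{\Theta'})$ is admissible for any set $\Theta'$. Apply Proposition 4.2 to these functions and to $\Phi=1$. Then use Proposition 4.4 and Lemma 4.3(ii), and let $\varepsilon\to0$.

For both $z=\hat Z$ and $z=Z$, and any $\Theta'$ on which $\theta_\ell$ is high, this yields
$$\sup_{x\ge2}\big|P(\|F(\cdot;z)\|_{\Theta'}\le x)-P(\|\mathbb G_\ell\|_{\Theta'}\le x)\big|\to0.\tag{7}$$
It also yields $\|F(\cdot;z)\|_{\Theta_0}\le\sqrt{\log B}+1$ with probability tending to one.

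Let $\Theta^1$ and $\mathcal L^1$ be the parts of $\Theta$ and $\mathcal L_B$ on which $\theta_1$ is high. By (5), the variables $\mathbb G_1(\theta)$ with $\theta\in\mathcal L^1$ and $\theta_{-1}\ne0$ are standard complex normal. They are independent apart from periodicity and conjugation under $\theta\mapsto-\theta$. Those with $\theta_{-1}=0$ vanish.

Thus $\|\mathbb G_1\|^2_{\mathcal L^1}$ is the maximum of $(1+o(1))B^p/2$ independent standard exponential variables, and it has the stated Gumbel limit. Together with Lemma 4.3(i), this also gives $\|\mathbb G_1\|^2_{\Theta^1}/\log B\to p$ in probability.

The rest of $\Theta$ is covered by $\Theta_0$ and the sets
$$\{\theta\in\Theta:\theta_1\text{ low},\ \theta_\ell\text{ high}\},\qquad\ell\ge2.$$
Each of the latter is covered by $O(n^cB^{p-1})$ cubes of side $1/n$. By (7) and Lemma 4.3(i), with probability tending to one,
$$\|F(\cdot;z)\|^2_{\Theta\setminus\Theta^1}\le(p-\tfrac12)\log B<\|F(\cdot;z)\|^2_{\Theta^1}.$$
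Hence, for both choices of $z$, the distribution function of $\|F(\cdot;z)\|_\Theta$ is uniformly close to that of $\|\mathbb G_1\|_{\Theta^1}$. The atoms of the latter vanish asymptotically by Lemma 4.3(ii), and all assertions follow. $\square$

## 5 Consistency

In this section the estimator is arbitrary and no moments are assumed. For a unit vector $u$, let $Q_u$ be the distribution function of $u^\top X$. For a $p$-tuple $U=(u_1,\dots,u_p)$ of unit vectors and $k\in\mathbb Z^p$, put
$$C_k(U)=E\exp\Big(2\pi i\sum_\ell k_\ell Q_{u_\ell}(u_\ell^\top X)\Big),\qquad\Delta_N=\inf_U\max_{0<|k|_\infty\le N}|C_k(U)|.$$

**Proposition 5.1.** *Let $X$ be absolutely continuous.*

*(i) If $\mathcal H_0$ fails, then $\Delta_N>0$ for some $N$.*

*(ii) If $B\ge2N$, then $\tilde S_n\ge\tilde S_n^{\rm F}\ge\sqrt n\,\Delta_N-\xi_n$, where $\xi_n\ge0$ and $E\xi_n$ is bounded by a constant depending only on $p$ and $N$.*

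**Proof.** (i) Hyperplanes have probability zero, so each $C_k$ is continuous on the compact set of tuples $U$. If every $\Delta_N$ vanishes, compactness gives one $U$ with $C_k(U)=0$ for all $k\ne0$. The vector $(Q_{u_\ell}(u_\ell^\top X))_\ell$ is then uniform on the unit cube, so the variables $u_\ell^\top X$ are independent. Independent nondegenerate variables satisfy no nontrivial linear relation. The $u_\ell$ therefore form a basis, and $\mathcal H_0$ holds.

(ii) Let $U$ consist of the normalized rows of $\hat\Omega^{-1}$. For $0<|k|_\infty\le N$ we have $\kappa(2\pi k/n)=0$, so
$$n^{-1/2}F(2\pi k/n;\hat Z)=\frac1n\sum_j\exp(2\pi i\,k^\top R_j/n).$$
The difference between $R_{j\ell}/n$ and $Q_{u_\ell}(u_\ell^\top X_j)$ is bounded by the empirical discrepancy over half-spaces. These form a Vapnik–Chervonenkis class, so its expectation is $O(n^{-1/2})$, uniformly in the law of $X$ (van der Vaart and Wellner, 1996).

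The functions $x\mapsto Q_u(u^\top x)$ are mixtures of half-space indicators, so their Rademacher complexity is also $O(n^{-1/2})$. Apply symmetrization and the contraction inequality to the sine and cosine of their linear combinations. It follows that the empirical version of $C_k(U)$ has expected error $O(n^{-1/2})$, uniformly in $U$. Summing over $k$ proves (ii). $\square$

The permutational and Gumbel critical values are both $(1+o(1))\sqrt{p\log B}$, which gives the following.

**Corollary 5.2.** *Under (2), both rank tests are consistent against every absolutely continuous alternative, for any sequence of estimators. Their power also tends to one along any sequence of such alternatives with $\Delta_N\ge(1+\varepsilon)\sqrt{p\log B/n}$, where $N$ and $\varepsilon>0$ are fixed.*

## 6 Conclusions

Over all frequencies, the Kolmogorov–Smirnov statistic of HMN degenerates without ranks. With Wilcoxon scores it gives a consistent test that needs no weight function and no re-estimation of $\Omega$. Under Assumptions 1 and 2, its critical values can be tabulated once for each $n$, $p$ and $B$.

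There are three limitations.

1. Theorem 4.1 is asymptotic and pointwise in the source distribution. It does not cover the uniform, exponential and chi-squared sources simulated by HMN, nor models with two Gaussian sources.
2. The estimation effect at low frequencies is dominated only by a threshold of order $\sqrt{\log n}$. Imprecise estimators may therefore need very large samples, and we have not studied finite-sample accuracy.
3. The power guarantee loses a factor $\sqrt{\log n}$ relative to the parametric rate.

## Appendix A. Proof of Proposition 4.2

We integrate an approximate delta function of the estimating equation, as in density formulas for roots of such equations (Skovgaard, 1990).

Choose $T$ so that $P(|\hat\vartheta|>T/(2\sqrt n))\le\varepsilon/2$ for large $n$. Put
$$\mathcal B=\{|\vartheta|\le T/\sqrt n\},\qquad\Xi(\vartheta)=\Psi\Big(\frac1n\sum_jh(W_j(\vartheta))\Big)-e_n.$$
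The following hold w.o.p.

**(a)** Uniformly on $\mathcal B$, the derivative of $\Xi$ is $J+o(1)$, and $|M_n(W(\vartheta))-M_n(Z)|\le C_1$ for a constant $C_1$.

**(b)** If $\vartheta,\vartheta'\in\mathcal B$ and $|\vartheta-\vartheta'|\le n^{-4}$, then at most $pn^{1/4}$ rank vectors of $W(\vartheta)$ and $W(\vartheta')$ differ.

For (a), all moments are finite. Hence, w.o.p., $\max_j|Z_j|$ is below any fixed positive power of $n$, and the sample mean of any polynomially bounded function is within $n^{-1/4}$ of its expectation. Now apply Taylor's formula.

For (b), each $f_\ell$ is bounded because $\int|f_\ell'|<\infty$. For fixed $\vartheta$ and $\ell$, the variables $W_{j\ell}(\vartheta)$ are therefore independent with uniformly bounded densities. The probability that $N$ of them each lie within $3n^{-3}$ of one with a smaller index is at most $\binom nN(Cn^{-2})^N\le(C/n)^N$.

The number of points with any neighbour within $3n^{-3}$ is at most three times the number with an earlier such neighbour. It is thus below $n^{1/4}$ w.o.p., simultaneously over an $n^{-4}$-net of $\mathcal B$. Moving $\vartheta$ by $2n^{-4}$ moves each coordinate by at most $n^{-3}$ w.o.p., so all other points keep their ranks. This proves (b).

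Choose $\rho$ with $P(|M_n(Z)|+C_1>\rho-1)\le\varepsilon/2$. Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to one on the ball of radius $\rho-1$ and to zero outside the ball of radius $\rho$. Let $q$ be a smooth probability density supported in the unit ball of $\mathbb R^d$, and put $q_n(y)=n^{5d}q(n^5y)$. Define
$$I_\Phi=|\det J|\int_{\mathcal B}q_n(\Xi(\vartheta))\,\chi(M_n(W(\vartheta)))\,\Phi(W(\vartheta))\,d\vartheta.$$
We always have $I_\Phi\le n^C$. Under (a), $\Xi$ is injective on $\mathcal B$, and a change of variables gives $I_\Phi\le1+o(1)$.

With probability at least $1-\varepsilon-o(1)$, we also have (b), $\Xi(\hat\vartheta)=0$, $|\hat\vartheta|\le T/(2\sqrt n)$, and $\chi=1$ throughout the integral. Then $\Xi(\mathcal B)$ contains the support of $q_n$, whose preimage lies within $Cn^{-5}$ of $\hat\vartheta$. Admissibility and (b) give $I_\Phi=\Phi(\hat Z)+o(1)$. Consequently,
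$$|EI_\Phi-E\Phi(\hat Z)|\le\varepsilon+o(1).\tag{8}$$

Next put $\mathcal I=-E\nabla^2_\vartheta\lambda(0,Z_1)$. For a small $\epsilon'>0$, let $\mathcal A$ be the set of samples satisfying
$$\max_j|z_j|\le n^{\epsilon'},\qquad\Big|\frac1n\sum_j\nabla^2_\vartheta\lambda(0,z_j)+\mathcal I\Big|\le n^{-1/4}.$$
The sample $W(\vartheta)$ lies in $\mathcal A$ w.o.p., uniformly in $\vartheta\in\mathcal B$. On $\mathcal A$, Taylor's formula shows that the likelihood ratio of $W(\tau/\sqrt n)$ with respect to $Z$ is $(1+o(1))L_\tau(z)$, uniformly in $|\tau|\le T$, where
$$L_\tau(z)=\exp\Big(n^{-1/2}\tau^\top\sum_js(z_j)-\tfrac12\tau^\top\mathcal I\tau\Big).$$

Define
$$\omega_n=|\det J|\;q_n(\Xi(0))\,\chi(M_n(Z))\;n^{-d/2}\int_{|\tau|\le T}L_\tau(Z)\,d\tau.$$
Since $h-Eh$ and $s$ are linear in $v$, this is a function of $M_n(Z)$ with the required support and bounds. Both $\omega_n$ and the integrand of $I_\Phi$ are polynomially bounded, so samples outside $\mathcal A$ contribute $o(1)$. Fubini's theorem and a change of measure give
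$$EI_\Phi=(1+o(1))E[\Phi(Z)\omega_n]+o(1),$$
uniformly in $\Phi$. Together with (8), this proves the proposition. $\square$

## Appendix B. Two facts on random permutations

Let $Y$ be a complex function of independent uniform permutations. Suppose it depends on $N$ of their entries and changes by at most $\Lambda$ under a transposition. Exposing those entries one at a time and applying Azuma's inequality gives (Maurey, 1979)
$$P(|Y-EY|>x)\le4\exp\{-x^2/(4N\Lambda^2)\}.\tag{9}$$

The next lemma is the exchangeable-pairs argument of Reinert and Röllin (2009) and Meckes (2009), written in maximum norms.

**Lemma B.1.** *Let $\pi$ be a uniform permutation and $V=\sum_jx(j,\pi(j))\in\mathbb R^D$. Suppose that $EV=0$, $D\le n^C$ and $|x(j,r)|_\infty\le\Lambda/\sqrt n$ with $\Lambda\ge1$. Let $g$ be a smooth complex function, bounded with bounded derivatives. Suppose that the absolute values of its second partial derivatives sum to at most $L$ everywhere, and likewise for the third. If $\mathcal N\sim N(0,\Sigma)$, then*
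$$|Eg(V)-Eg(\mathcal N)|\le CL\big(|\operatorname{Cov}V-\Sigma|_\infty+\Lambda^3n^{-1/2}\log n\big).$$

**Proof.** Center the array in both indices. This leaves $V$ unchanged and multiplies $\Lambda$ by at most four. Obtain $V+\Delta$ by composing $\pi$ with a uniform transposition. The pair is exchangeable, and $E[\Delta\mid\pi]=-\lambda_nV$ with $\lambda_n=2/(n-1)$.

The matrix $Q=E[\Delta\Delta^\top\mid\pi]/(2\lambda_n)$ thus has mean $\operatorname{Cov}V$. A transposition changes its entries by $O(\Lambda^2/n)$, so (9) gives $E|Q-EQ|_\infty\le C\Lambda^2n^{-1/2}\log n$.

The function
$$\psi(y)=-\int_0^\infty\big\{Eg(e^{-t}y+\sqrt{1-e^{-2t}}\,\mathcal N)-Eg(\mathcal N)\big\}dt$$
satisfies the same second- and third-derivative bounds as $g$. It solves $\operatorname{tr}(\Sigma\nabla^2\psi)-y^\top\nabla\psi=g-Eg(\mathcal N)$. By exchangeability and Taylor's formula,
$$0=\lambda_n^{-1}E[\psi(V+\Delta)-\psi(V)]=E\big[\operatorname{tr}(Q\nabla^2\psi(V))-V^\top\nabla\psi(V)\big]+O(L\Lambda^3n^{-1/2}).$$
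Subtracting the two identities proves the lemma. $\square$

## Appendix C. Proof of Proposition 4.4

By symmetry take $\ell=1$. We treat $\omega=\omega_n(M_n(Z))$ first.

**Step 1: conditioning.** Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered first coordinates, and let $y_j=(Z_{j2},\dots,Z_{jp})$. Let $\mathcal G$ be the $\sigma$-field they generate. The permutation $\pi(j)=R_{j1}$ is uniform and independent of $\mathcal G$. Put
$$a_r=e^{i\theta_1r}-\kappa(\theta_1),\qquad b_j=e^{i\theta_{-1}^\top R_{j,-1}}-\kappa(\theta_{-1}),\qquad H_1(\theta)=n^{-1/2}\sum_ja_{\pi(j)}b_j.$$
Since $\sum_ra_r=0$,
$$F(\theta)=H_1(\theta)+\kappa(\theta_1)F(0,\theta_{-1}).\tag{10}$$

We reserve the first $m=\lfloor n^{1-\delta}\rfloor$ pairs of observations for a smoothing argument, and set
$$H(\theta)=(n-2m)^{-1/2}\sum_{j>2m}a_{\pi(j)}b_j.$$
By (9) and (6), w.o.p.,
$$\|F\|\le\log n,\qquad\|H_1-H\|\le Cn^{-\gamma}\log n,\qquad\Big\|\frac1{n-2m}\sum_{j>2m}b_j\Big\|\le n^{-1/2}\log n.\tag{11}$$
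For the second bound, apply (9) conditionally on $\mathcal G$, with $N=2m$, to the omitted terms.

Let $u$ collect the entries of $v$ that involve the first coordinate and at least one other. Its dimension $K_1\le K$ is positive, because the score contains $(\log f_1)'(z_1)z_2$. It has identity covariance, and it has mean zero given either the first coordinate or all the others.

The sums of the remaining entries of $v$ are $\mathcal G$-measurable. Therefore
$$\omega=w(U),\qquad U=n^{-1/2}\sum_ju(Z_{(\pi(j))},y_j),$$
where the function $w\ge0$ is $\mathcal G$-measurable and has the support and bounds of $\omega_n$. Write $|w|_1=\int w$ and $\hat w(t)=\int w(y)e^{-it^\top y}dy$.

**Step 2: Fourier inversion.** We claim that, uniformly over $[0,1]$-valued functions $\eta$ of the field $H$,
$$E[\eta\omega\mid\mathcal G]=(2\pi)^{-K_1}\int_{|t|\le n^\delta}\hat w(t)\,E[\eta e^{it^\top U}\mid\mathcal G]\,dt+r_n,\qquad E|r_n|=O(1/n).\tag{12}$$

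Exchanging the first coordinates within a reserved pair preserves the law of the sample and leaves $\mathcal G$ and $H$ unchanged. Let $d_k$ be half the difference between the sums of $u$ over the $k$th pair before and after the exchange. The $d_k$ are independent and identically distributed, with identity covariance. Averaging over all $2^m$ exchanges gives
$$E\big|E[\eta e^{it^\top U}\mid\mathcal G]\big|\le\big(E|\cos(t^\top d_1/\sqrt n)|\big)^m.\tag{13}$$

For a unit vector $e$, the variable $e^\top d_1$ is a nonconstant $C^1$ function on $\mathbb R^{2p}$. On some cube, one of its partial derivatives is therefore bounded away from zero and infinity, uniformly for unit vectors near $e$. The density of the pair is bounded below on that cube. Integrating along this coordinate, and using compactness of the sphere, we obtain a constant $c_0>0$ with
$$E\sin^2(y^\top d_1)\ge c_0\min(1,|y|^2)\quad\text{for all }y.$$
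Since $|\cos x|\le1-\frac12\sin^2x$, the right side of (13) is at most $\exp(-c_0n^\delta/4)$ when $|t|>n^\delta$.

Convolve $w$ with the $N(0,\sigma^2I)$ density, where $\sigma=n^{-C'}$ and $C'$ is large. This changes $w$ by at most $1/n$, and Fourier inversion applies to the result. The region $|t|>n^\delta$ contributes at most $n^C\exp(-c_0n^\delta/4)$ in mean. On the remaining region, dropping the factor $e^{-\sigma^2|t|^2/2}$ costs $O(1/n)$. This proves (12).

**Step 3: conditional moments.** Fix a small $\epsilon'\in(0,\delta)$. There is a $\mathcal G$-measurable event $\mathcal E$, holding w.o.p., on which:

- the last bound in (11) holds;
- each $u(\cdot,y_j)$ has supremum and total variation at most $n^{\epsilon'}$ on $[Z_{(1)},Z_{(n)}]$;
- $E[U\mid\mathcal G]=O(n^{-1/4})$ and $\operatorname{Cov}(U\mid\mathcal G)=I+O(n^{-1/4})$.

To see the last point, note that $E[U\mid\mathcal G]=n^{-3/2}\sum_{j,r}u(Z_{r1},y_j)$ is a degenerate two-sample sum. Two applications of the Marcinkiewicz–Zygmund inequality bound each of its $L^q$ norms by $O(n^{-1/2})$. The covariance of two permutation sums with arrays $x,x'$ is
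$$\frac1{n-1}\sum_{j,r}x^\circ(j,r)\,x'(j,r),\tag{14}$$
where $x^\circ$ is $x$ centered in both indices. W.o.p., the row and column means of $u(Z_{r1},y_j)$ are $O(n^{-1/4})$, and the average of $uu^\top$ over the array is $I+O(n^{-1/4})$.

Now let $\theta_1$ and $\theta_1'$ be high. By (14) and (11), on $\mathcal E$,
$$E[H(\theta)H(\theta')\mid\mathcal G]=E\,\mathbb G_1(\theta)\mathbb G_1(\theta')+O(n^{-c}).$$
Replacing $\theta'$ by $-\theta'$ covers complex conjugates. The partial sums of $a_r$ are $O(n^{1-c})$, so summation by parts gives $\sum_ra_ru(Z_{(r)},y_j)=O(n^{1-c+\epsilon'})$. By (14),
$$\operatorname{Cov}(H(\theta),U\mid\mathcal G)=O(n^{\epsilon'-c}).$$

**Step 4: proof of (i).** Use (6) with $\epsilon=n^{-\gamma}$, and list the resulting variables $\operatorname{Re}(e^{i\phi}H(\theta))$ as $V_1,\dots,V_D$. Let $\varphi$ fall smoothly from one at $x$ to zero at $x+n^{-\gamma}$, and put
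$$\eta=\varphi\Big(n^{-\gamma}\log\sum_k\exp(n^\gamma V_k)\Big).$$
The smooth maximum is within $n^{-\gamma}\log D$ of $\max_kV_k$. The absolute partial derivatives of $\eta$ of order $j\le3$ sum to $O(n^{j\gamma})$ (Chernozhukov, Chetverikov and Kato, 2013). By (6), (10) and (11), w.o.p.,
$$\mathbf 1\{\|F\|_\Theta\le x-\zeta\}\le\eta\le\mathbf 1\{\|F\|_\Theta\le x+\zeta\}.\tag{15}$$
Let $\eta_{\mathbb G}$ be the same function of $\mathbb G_1$. It satisfies (15) with $\mathbb G_1$ in place of $F$.

Apply Lemma B.1 conditionally on $\mathcal G$ to the vector $(V,\,U-E[U\mid\mathcal G])$. Take $g$ to be $\eta$ times a complex exponential of frequency $t$ in the second block. Take $\Sigma$ block-diagonal, with the covariance of the discretized $\mathbb G_1$ and the identity as blocks. For $|t|\le n^\delta$ we have $L=O(n^{3\delta})$ and $\Lambda=O(n^{\epsilon'})$. Step 3 then gives, on $\mathcal E$,
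$$E[\eta e^{it^\top U}\mid\mathcal G]=e^{-|t|^2/2}E\eta_{\mathbb G}+O(n^{4\delta-c}).\tag{16}$$

Insert (16) in (12), and let $\phi_{K_1}$ be the standard normal density. Since $(K+4)\delta=c/2$, we obtain on $\mathcal E$
$$E[\eta\omega\mid\mathcal G]=E\eta_{\mathbb G}\int w\phi_{K_1}+O(n^{-c/2})|w|_1+r_n.\tag{17}$$

The same formula holds with $\eta=1$. As $w$ is supported in a fixed ball, $\int w\phi_{K_1}$ is at least a constant times $|w|_1$. Also, $E\omega$ is bounded by Proposition 4.2. The case $\eta=1$ therefore yields
$$E[|w|_1\mathbf 1_{\mathcal E}]=O(1),\qquad E\Big[\mathbf 1_{\mathcal E}\int w\phi_{K_1}\Big]=E\omega+o(1).\tag{18}$$
Here and below, complements of w.o.p. events are negligible because $\omega\le n^C$.

Taking expectations in (17) gives $E[\eta\omega]=E\eta_{\mathbb G}\,E\omega+o(1)$, uniformly in $x$. Part (i) follows from (15) and Lemma 4.3(ii).

**Step 5: proof of (ii).** Define $H_\ell$ like $H_1$, with coordinate $\ell$ in place of the first. Setting a coordinate to zero maps $\Theta_0$ into itself. Iterating (10) therefore gives
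$$\|F\|_{\Theta_0}\le\sum_\ell\|H_\ell\|_{\Theta_0}.$$

Take an $n^{-1-\gamma}$-net of $\Theta_0$ modulo $2\pi$, with at most $Cn^{2pc}$ points. Let $\eta$ indicate that $|H|$ exceeds $\sqrt{\nu\log n}/(2p)$ somewhere on this net. A transposition changes $H$ by at most $9/\sqrt n$, so (9) gives
$$E[\eta\mid\mathcal G]\le Cn^{2pc-\nu/(1296p^2)}.\tag{19}$$
In (12), bound the integrand by $|w|_1E[\eta\mid\mathcal G]$. By (18) and the choice of $c$,
$$E[\eta\omega]\le Cn^{K\delta+2pc-\nu/(1296p^2)}+o(1)\to0.$$

By (6) and (11), it follows that $\|H_1\|_{\Theta_0}\le\sqrt{\nu\log n}/p$ outside an event of vanishing $\omega$-weighted probability. The same holds for each $H_\ell$. Since $\nu\log n\le\log B$, this proves (ii).

Finally, for $\omega=1$ no Fourier inversion is needed. Part (i) follows from (16) at $t=0$, and part (ii) from (19). $\square$
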